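# A short proof of the sharp oracle inequality for stationary points of nonconvex penalized M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elsener and van de Geer proved an oracle inequality with leading constant one for every stationary point of a norm-penalized, possibly nonconvex empirical risk. We derive their theorem, with the same hypotheses and constants, from two one-line estimates and a five-line chain of inequalities. The proof needs no auxiliary lemma, does not split according to the gradient of the risk, and does not show that the error lies in a cone. Each hypothesis is used once. In particular, weak decomposability is needed only at vectors that agree with the oracle on the active set, so the same proof covers some penalties that are not weakly decomposable.

**Keywords:** sharp oracle inequality, stationary points, weak decomposability, effective sparsity.

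## 1. Introduction

### 1.1. Background and motivation

Consider independent data $Z_1,\dots,Z_n$, a convex parameter set $\mathcal C\subseteq\mathbb R^p$, and a differentiable loss $\rho$ that need not be convex. The empirical risk and the risk are
$$R_n(\beta)=\frac1n\sum_{i=1}^n\rho(\beta,Z_i),\qquad R(\beta)=\mathbb E R_n(\beta),$$
and their gradients are written $\dot R_n$ and $\dot R$. Fix a norm $\Omega$ on $\mathbb R^p$ and a tuning parameter $\lambda>0$. A vector $\tilde\beta\in\mathcal C$ is a *stationary point* of $R_n+\lambda\Omega$ if, for some subgradient $\tilde z\in\partial\Omega(\tilde\beta)$,
$$(\dot R_n(\tilde\beta)+\lambda\tilde z)^T(\beta-\tilde\beta)\ge0\qquad\text{for all }\beta\in\mathcal C. \tag{1.1}$$
A subgradient satisfies $\tilde z^T(\beta-\tilde\beta)\le\Omega(\beta)-\Omega(\tilde\beta)$. Hence (1.1) implies the *two point inequality*
$$\dot R_n(\tilde\beta)^T(\tilde\beta-\beta)\le\lambda\Omega(\beta)-\lambda\Omega(\tilde\beta)\qquad\text{for all }\beta\in\mathcal C. \tag{1.2}$$

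The main theorem of Elsener and van de Geer [3, Theorem 2.1] bounds $R(\tilde\beta)$ by the risk of a comparison vector $\beta^\star$, called the oracle, plus a remainder. The bound is *sharp* in that $R(\beta^\star)$ has coefficient one. It is deterministic, and it underlies all the statistical applications in [3]. The purpose of this note is to simplify its proof.

### 1.2. Related literature

Error bounds for stationary points of nonconvex penalized criteria were obtained by Loh and Wainwright [6]. The use of first-order optimality to reach leading constant one goes back to Koltchinskii, Lounici and Tsybakov [5]. Van de Geer extended that method to weakly decomposable norms [11] and to general convex losses [12, Theorem 7.1]. The proof in [3] is modelled on the latter, and it is the only earlier proof of the full theorem that we know of. It has three components that are absent here:

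1. A directional derivative of the risk is compared with a four-term threshold, and the oracle inequality is derived separately on each side of that threshold.
2. On one side, the threshold is combined with stationarity to prove a cone condition for $\tilde\beta-\beta^\star$. The earlier estimate is then revisited with this information.
3. The penalty is handled by a lemma, the triangle property. It is followed by the triangle inequality for an auxiliary norm and by a comparison of that norm with $\Omega$.

Versions of the first two components also appear in [9] and [11].

The devices we use instead have precedents in convex problems, and we do not claim them as new.

- For least squares, Bellec, Lecué and Tsybakov [1, Proposition 3.2 and Theorem 4.3] keep the negative curvature term in the basic inequality and postpone the cone until the end. They treat oracles without an inactive part and bound the estimation error by a second argument.
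- Bounding the *difference* of the active and inactive norms is the idea behind the compatibility factor of Sun and Zhang [10]; see also [2, Section 3]. The same idea underlies the robust null space property [4, Chapter 4].
- For decomposable norms, Negahban, Ravikumar, Wainwright and Yu [8] evaluate the penalty at the active part of the target plus the inactive part of the error. Our estimate (A.1) is their computation, which turns out to need only weak decomposability.

Also related is the work of Luu, Fadili and Chesneau [7], who prove sharp oracle inequalities for uniformly convex losses and general gauge penalties.

Our contribution is to show that the three devices above give the whole nonconvex theorem in a single pass, including the estimation error and the inactive part of the oracle, with no loss in the constants.

### 1.3. Organization of the paper

Section 2 states the hypotheses and the theorem. Section 3 gives two consequences of the proof, and Section 4 is a brief discussion. Appendix A contains the entire proof of the theorem and relies only on (1.2) and the definitions in Section 2. Appendix B proves the statements of Section 3.

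## 2. Sharp oracle inequality

The conditions and definitions in this section are those of [3].

### 2.1. Conditions on the risk

Curvature is required of $R$, but not of $R_n$.

**Condition 1 (Two point margin condition).** For a semi-norm $\tau$ on $\mathbb R^p$ and an increasing, strictly convex function $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$,
$$R(\beta_1)-R(\beta_2)-\dot R(\beta_2)^T(\beta_1-\beta_2)\ge G(\tau(\beta_1-\beta_2))\qquad\text{for all }\beta_1,\beta_2\in\mathcal C. \tag{2.1}$$

We write $H(v)=\sup_{t\ge0}\{vt-G(t)\}$ for the convex conjugate of $G$, and set $H(\infty)=\infty$.

### 2.2. Conditions on the regularization term

For $S\subseteq\{1,\dots,p\}$, let $\beta_S$ be the vector obtained from $\beta$ by setting the entries outside $S$ to zero. When convenient, we regard $\beta_{S^c}$ as an element of $\mathbb R^{p-|S|}$.

**Definition 2.1 (Weak decomposability [11]).** The norm $\Omega$ is weakly decomposable for $S$ if some norm $\Omega^{S^c}$ on $\mathbb R^{p-|S|}$ satisfies
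$$\underline\Omega(\beta):=\Omega(\beta_S)+\Omega^{S^c}(\beta_{S^c})\le\Omega(\beta)\qquad\text{for all }\beta\in\mathbb R^p. \tag{2.2}$$

### 2.3. Effective sparsity

The following constant relates the penalty to the semi-norm in Condition 1.

**Definition 2.2 ($\Omega$-eigenvalue and effective sparsity [3, 11]).** For $L>0$, the $\Omega$-eigenvalue is
$$\delta_\Omega(\tau,L,S)=\min\big\{\tau(\beta_S-\beta_{S^c}):\ \Omega(\beta_S)=1,\ \Omega^{S^c}(\beta_{S^c})\le L\big\}. \tag{2.3}$$
The effective sparsity is the square of $\Gamma_\Omega(\tau,L,S)=1/\delta_\Omega(\tau,L,S)$. We use the conventions $\min\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

### 2.4. Main result

Fix an oracle $\beta^\star\in\mathcal C$ and an active set $S$, which is written $S^\star$ in [3]. The set $S$ need not contain the support of $\beta^\star$.

**Theorem 2.1 (Elsener and van de Geer [3]).** *Assume Condition 1, and let $\Omega$ be weakly decomposable for $S$. Suppose that $\lambda_\varepsilon>0$, $\lambda_*\ge0$ and $0\le\gamma<1$ satisfy, for all $\beta'\in\mathcal C$,*
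$$\big|(\dot R_n(\beta')-\dot R(\beta'))^T(\beta^\star-\beta')\big|\le\lambda_\varepsilon\underline\Omega(\beta'-\beta^\star)+\gamma G(\tau(\beta'-\beta^\star))+\lambda_*. \tag{2.4}$$
*For $\lambda>\lambda_\varepsilon$ and $0\le\delta<1$, put*
$$\underline\lambda=\lambda-\lambda_\varepsilon,\qquad\overline\lambda=\lambda+\lambda_\varepsilon+\delta\underline\lambda,\qquad L=\frac{\overline\lambda}{(1-\delta)\underline\lambda}.$$
*Then every stationary point $\tilde\beta$ satisfies*
$$\delta\underline\lambda\,\underline\Omega(\tilde\beta-\beta^\star)+R(\tilde\beta)\le R(\beta^\star)+(1-\gamma)H\!\left(\frac{\overline\lambda\,\Gamma_\Omega(\tau,L,S)}{1-\gamma}\right)+2\lambda\Omega(\beta^\star_{S^c})+\lambda_*. \tag{2.5}$$

**Remark 1.** The earlier proof uses the bound $\Omega(u_S)\le\Gamma_\Omega\,\tau(u)$. This is guaranteed only on a cone, so the error $u=\tilde\beta-\beta^\star$ must first be placed in that cone. However, the quantity that actually arises is $\Omega(u_S)-\Omega^{S^c}(u_{S^c})/L$, and it is at most $\Gamma_\Omega\,\tau(u)$ for *every* $u$. Verifying this takes one sign check, which involves neither the risk nor stationarity.

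## 3. Applications of the argument

Nothing in this section is needed for Theorem 2.1.

### 3.1. Local hypotheses and approximate stationarity

Each hypothesis enters the proof at one place, so it suffices to assume it there.

**Corollary 3.1.** *Let $\tilde\beta,\beta^\star\in\mathcal C$, let $\Omega^{S^c}$ be a norm on $\mathbb R^{p-|S|}$, and keep the notation and parameter ranges of Section 2. Suppose that*

1. *inequality (2.1) holds for $(\beta_1,\beta_2)=(\beta^\star,\tilde\beta)$;*
2. *inequality (2.4) holds at $\beta'=\tilde\beta$, with the absolute value removed;*
3. *$(\dot R_n(\tilde\beta)+\lambda\tilde z)^T(\beta^\star-\tilde\beta)\ge-\eta$ for some $\tilde z\in\partial\Omega(\tilde\beta)$ and $\eta\ge0$;*
4. *inequality (2.2) holds for those $\beta$ with $\beta_S=\beta^\star_S$.*

*Then (2.5) holds with $\lambda_*+\eta$ in place of $\lambda_*$.*

The first three relaxations could also be extracted from the proof in [3]. The fourth reflects a difference between the two arguments, because that proof applies (2.2) at $\tilde\beta$ and at $\beta^\star_{S^c}$. For convex problems, conditions on the penalty that depend on the comparison vector appear in [1, 7, 12].

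### 3.2. A penalty that is not weakly decomposable

Partition $\{1,\dots,p\}$ into groups $g_1,\dots,g_m$ with $m\ge2$, and take
$$\Omega(\beta)=\Big(\sum_{k=1}^m\|\beta_{g_k}\|_1^2\Big)^{1/2}.$$
The square of this norm is the exclusive Lasso penalty [13], which favours sparsity within each group. Suppose that $S^c\ne\emptyset$ and that $\beta^\star_S$ has a nonzero entry in every group. Define
$$w_k=\frac{\|\beta^\star_{g_k\cap S}\|_1}{\Omega(\beta^\star_S)}>0,\qquad\Omega^{S^c}(\beta_{S^c})=\sum_{k=1}^m w_k\|\beta_{g_k\setminus S}\|_1,$$
and put $w_{\min}=\min_k w_k$ and $s_{\max}=\max_k|g_k\cap S|$.

**Lemma 3.1.** *This norm $\Omega$ is not weakly decomposable for $S$, but (2.2) holds whenever $\beta_S=\beta^\star_S$. Moreover, $\underline\Omega\ge w_{\min}\|\cdot\|_1$, and $\Gamma_\Omega^2(\|\cdot\|_2,L,S)\le s_{\max}$ for every $L>0$.*

Thus Theorem 2.1 does not apply with this active set, whereas Corollary 3.1 does.

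**Corollary 3.2.** *Assume Condition 1 with $\tau=\|\cdot\|_2$ and $G(t)=\kappa t^2$, where $\kappa>0$. Assume also that (2.4) holds with $\lambda_0\|\beta'-\beta^\star\|_1$ as the first term on the right, where $\lambda_0>0$. Set $\lambda_\varepsilon=\lambda_0/w_{\min}$, and choose the other constants as in Theorem 2.1. Then every stationary point of $R_n+\lambda\Omega$ satisfies*
$$\delta\underline\lambda\,\underline\Omega(\tilde\beta-\beta^\star)+R(\tilde\beta)\le R(\beta^\star)+\frac{\overline\lambda^2s_{\max}}{4\kappa(1-\gamma)}+2\lambda\Omega(\beta^\star_{S^c})+\lambda_*.$$

## 4. Discussion

The sharp oracle inequality results from adding the margin, noise and stationarity inequalities, in which the gradients cancel. The terms that still depend on the error are bounded by a linear function of $t=\tau(\tilde\beta-\beta^\star)$ minus $(1-\gamma)G(t)$. Taking the supremum over $t$ produces the conjugate $H$. Convexity and monotonicity of $G$ play no part.

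The simplification concerns the deterministic theorem. In a given statistical model, one must still verify Condition 1 and show that (2.4) holds with high probability.

## Appendix A. Proof of Theorem 2.1

We may assume that $\Gamma:=\Gamma_\Omega(\tau,L,S)$ is finite, since otherwise (2.5) is trivial. Put $u=\tilde\beta-\beta^\star$, and write $a=\Omega(u_S)$, $b=\Omega^{S^c}(u_{S^c})$, $c=\Omega(\beta^\star_{S^c})$ and $t=\tau(u)$.

Apply (2.2) to the vector $\beta^\star_S+u_{S^c}=\tilde\beta-u_S-\beta^\star_{S^c}$, and use the triangle inequality on either side:
$$\Omega(\beta^\star)-c+b\ \le\ \Omega(\beta^\star_S)+b\ \le\ \Omega(\beta^\star_S+u_{S^c})\ \le\ \Omega(\tilde\beta)+a+c. \tag{A.1}$$
We also have
$$a-b/L\le\Gamma t. \tag{A.2}$$
Indeed, if the left side is positive, then $a>0$ and $(u_S-u_{S^c})/a$ is feasible in (2.3), so that $1/\Gamma\le t/a$. Therefore
$$
\begin{aligned}
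R(\tilde\beta)-R(\beta^\star)
&\le\dot R(\tilde\beta)^Tu-G(t)&&\text{by (2.1)}\\
&\le\dot R_n(\tilde\beta)^Tu+\lambda_\varepsilon(a+b)-(1-\gamma)G(t)+\lambda_*&&\text{by (2.4)}\\
&\le\lambda(a-b+2c)+\lambda_\varepsilon(a+b)-(1-\gamma)G(t)+\lambda_*&&\text{by (1.2), (A.1)}\\
&=\overline\lambda(a-b/L)-(1-\gamma)G(t)+2\lambda c+\lambda_*-\delta\underline\lambda(a+b)&&\text{as }\overline\lambda/L=(1-\delta)\underline\lambda\\
&\le(1-\gamma)H\!\left(\frac{\overline\lambda\Gamma}{1-\gamma}\right)+2\lambda c+\lambda_*-\delta\underline\lambda(a+b)&&\text{by (A.2), definition of }H.
\end{aligned}
$$
Since $a+b=\underline\Omega(\tilde\beta-\beta^\star)$, this is (2.5). ∎

## Appendix B. Proofs of the results in Section 3

**Proof of Corollary 3.1.** Appendix A uses (2.2) only at $\beta^\star_S+u_{S^c}$, which is covered by assumption 4. The first two lines of the chain use exactly assumptions 1 and 2. Assumption 3 and the subgradient inequality give (1.2) at $\beta=\beta^\star$, with $\eta$ added on the right. This adds $\eta$ to each of the last three lines. ∎

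**Proof of Lemma 3.1.** Choose $j\notin S$, and choose $i\in S$ in a different group. If a norm $N$ could serve as $\Omega^{S^c}$ in Definition 2.1, the vector $\beta=Me_i+e_j$ would give
$$N(e_j)\le\sqrt{M^2+1}-M\qquad\text{for all }M>0.$$
This forces $N(e_j)=0$, which is impossible.

Since $\sum_kw_k^2=1$, the Cauchy–Schwarz inequality gives
$$\Omega(\beta)\ge\sum_kw_k\|\beta_{g_k}\|_1\qquad\text{for all }\beta\in\mathbb R^p. \tag{B.1}$$
When $\beta_S=\beta^\star_S$, the right side equals $\Omega(\beta^\star_S)+\Omega^{S^c}(\beta_{S^c})$, which proves (2.2) for such $\beta$. For arbitrary $\beta$, applying (B.1) to $\beta_S$ yields
$$\underline\Omega(\beta)\ge\sum_kw_k\|\beta_{g_k}\|_1\ge w_{\min}\|\beta\|_1.$$
Finally,
$$\Omega(\beta_S)^2\le s_{\max}\|\beta_S\|_2^2\le s_{\max}\|\beta_S-\beta_{S^c}\|_2^2,$$
so the minimum in (2.3) is at least $s_{\max}^{-1/2}$. ∎

**Proof of Corollary 3.2.** By Lemma 3.1, $\lambda_0\|\cdot\|_1\le\lambda_\varepsilon\underline\Omega$, so (2.4) holds. The same lemma gives assumption 4 of Corollary 3.1. Apply that corollary with $\eta=0$, using $H(v)=v^2/(4\kappa)$ for $v\ge0$ and $\Gamma_\Omega^2\le s_{\max}$. ∎
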